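# The Memory Cost of Dropping a Degree Promise: Pure versus Approximate Node Privacy under Continual Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting the edges of a graph stream takes one counter. Counting them with node-level differential privacy takes little more, if the maximum degree is promised to be at most $D$. Jain, Smith and Wagaman showed how to keep privacy when the promise is false, at the price of one counter per node. We ask how much memory it takes to drop the promise.

For approximate privacy we determine the answer up to polylogarithmic factors. At constant $\varepsilon$, additive error $\alpha$ on $D$-bounded streams of length $T$ takes $\widetilde\Theta(1+TD/\alpha^2)$ bits. The upper bound is a black-box transformation that projects and tests the stream through a sketch.

Our main result is that pure privacy can take exponentially more memory. For $\alpha$ up to a constant times $\sqrt T$, continual release with $\delta=0$ needs $\Omega(T/\alpha^{3/2})$ bits, even if accuracy is required only on matchings. At $\alpha=\Theta(\sqrt T)$ this is $\Omega(T^{1/4})$. Polylogarithmic memory suffices for the same error if $\delta$ is inverse polynomial, or if $\delta=0$ and only the final count is released.

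## 1 Introduction

Networks of people, such as contact and communication graphs, are often too large to store and too sensitive to describe exactly. Streaming algorithms address the first difficulty, and differential privacy [DMNS06] addresses the second. This paper studies how the two interact for the simplest statistic of a growing network, its number of edges. We work in the *continual release* model [DNPR10, CSS11], where an estimate is published after every update. We require *node privacy*, which hides one person together with all of their edges.

**Background: Degree Promises.** One node can account for arbitrarily many edges, so node-private algorithms aim to be accurate only when all degrees are at most some $D$. The first continual algorithms [SLMVC18, FHO21] also relied on this bound for privacy. Their edge counters fit in $O(\log^2T)$ bits. Jain, Smith and Wagaman [JSW24] obtained privacy on all streams with nearly the same error. They project the stream to one of bounded degree and privately test that the projection is stable. Both steps track the degree of every node.

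Dropping the promise thus costs almost nothing in accuracy, but it raises the memory of these algorithms from polylogarithmic to linear. *Is this increase necessary, and does it depend on the kind of privacy we ask for?*

### 1.1 Our Results

Streams have $T$ steps, each carrying at most one edge. Table 1 shows the bounds for $D=1$.

| Privacy guarantee | Final count only | All $T$ counts |
|---|---|---|
| Only under the promise [FHO21] | $O(\log T)$ | $O(\log^2T)$ |
| All streams, $\delta=1/\mathrm{poly}(T)$ | $\widetilde\Theta(T/\alpha^2)$ | $\widetilde\Theta(T/\alpha^2)$ |
| All streams, $\delta=0$ | $\widetilde\Theta(T/\alpha^2)$ | $\Omega(T/\alpha^{3/2})$ and $\widetilde O(T/\alpha)$ |

*Table 1: Bits of memory for node-private edge counting with error $\alpha$, for constant $\varepsilon$ and $\mathrm{polylog}\,T\le\alpha\le c\sqrt T$. Tildes hide factors polylogarithmic in $T$. The last two rows are proved here.*

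**A Tight Trade-off for Approximate Privacy.** We transform any algorithm that is private on $K$-bounded streams into one that is private on all streams and behaves like the original on $D$-bounded streams. For $K\ge D\,\mathrm{polylog}\,T$, the extra memory is $\widetilde O(1+TD/K^2)$ (Theorem 3.1). For edge counting this is optimal among all algorithms, up to polylogarithmic factors (Theorems 4.1 and 4.2). In particular, for constant $D$, the error achieved in [JSW24] requires nearly linear memory.

**An Exponential Separation for Pure Privacy.** Pure privacy under continual observation requires $\Omega(T/(\varepsilon\alpha^{3/2}))$ bits (Theorem 5.2). This bound is about memory alone, since the same error is attainable with $\widetilde O(T/(\varepsilon\alpha))$ bits (Theorem 5.1). At $\alpha=c\sqrt T$, every entry of Table 1 is polylogarithmic except the last, which is $\Omega(T^{1/4})$.

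**What Remains Open.** We do not close the gap between $T/\alpha^{3/2}$ and $T/\alpha$, and our bounds for approximate privacy are not tight in $\varepsilon$. The pure lower bound counts stored random bits as memory. It allows unlimited fresh coins but does not cover algorithms with a free random oracle.

### 1.2 Techniques

**Testing a Sketch.** We replace the degree table of [JSW24] by a CountSketch [CCF04]. Its degree estimates can be poor on streams that violate the promise, and privacy must hold on those streams too. We therefore apply the safety test to the *cells of the sketch*. A node can change its own few cells arbitrarily, but with high probability it changes every other cell only slightly. This gives a test query of sensitivity 1.

**Why Privacy Needs Memory.** A private algorithm must ignore a large star, and an accurate one must count a matching of the same size. Comparing its answer with the exact count thus detects high-degree nodes, which is known to be expensive.

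**Why Pure Privacy Needs More.** An approximately private algorithm may give up after seeing many high-degree nodes, or *hubs*. A purely private one may not. Given a matching plus $\ell$ hubs, it must report the entire history of the matching with probability about $e^{-\varepsilon\ell}$, even if it cannot remember the hubs.

We split the stream into many more than $\varepsilon\ell$ phases. In each phase, either every edge has exactly one hub endpoint, or every edge has zero or two. Only the second kind adds to the matching. Telling the two kinds apart is an instance of Boolean Hidden Matching [GKKRW08]. We show that for a typical set of hubs, *no memory state at all* gives a large advantage. Success probabilities therefore multiply across phases and fall below $e^{-\varepsilon\ell}$.

### 1.3 Related Work

Our transformation follows the project-and-test design of [JSW24], which builds on the projections of [BBDS13, DLL16] and on Propose-Test-Release [DL09]. Aden-Ali et al. [ASSSU26] recently gave a randomized projection with better stability that needs no test. It also keeps a counter for every node.

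Dinur et al. [DSWZ23] separated private from non-private memory under cryptographic assumptions. The closest work to ours is by Epasto, Lyu and Manurangsi [ELM26]. They prove an unconditional bound of nearly $T^{1/3}$ for counting distinct elements with user-level approximate privacy in streams with deletions. Their hard instance, like ours in Section 5.2, mixes a hidden recurring set of users with fresh users in each phase. Their proof uses fingerprinting and requires accuracy while the recurring users are present. Ours requires accuracy only when they are absent, and our problem can be easy under approximate privacy. Neither paper separates the memory needed for pure and approximate privacy.

The reduction in Section 4.2 adapts the classical one for frequency moments [AMS99]. Section 5.2 uses group privacy as packing arguments do [HT10], together with the ghost-sample argument of [VC71]. Hidden matching problems are an established source of non-private streaming bounds [VY11].

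### 1.4 Organization of This Manuscript

Section 2 fixes the model. Section 3 gives the transformation, and Section 4 derives the trade-off for approximate privacy. Section 5 treats pure privacy and depends only on Section 2.

## 2 Preliminaries

Throughout, $T$ is sufficiently large, $\varepsilon\in(0,1]$, and nodes have names in $[N]$ for $N=T^4$.

**Definition 2.1 (Graph stream).** A *graph stream* is a sequence $S=(S_1,\dots,S_T)$ in which each term is an edge or $\bot$, and no edge repeats. We write $d_u(t)$ for the degree of $u$ after step $t$. The stream is *$D$-bounded* if $d_u(T)\le D$ for all $u$.

**Definition 2.2 (Node privacy).** Let $S-v$ be $S$ with every edge at $v$ replaced by $\bot$. Two distributions are *$(\varepsilon,\delta)$-indistinguishable* if the probability of any event under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm is *$(\varepsilon,\delta)$-node-DP* if its output sequences on $S$ and $S-v$ are $(\varepsilon,\delta)$-indistinguishable for all $S$ and $v$. It is *$K$-restricted* node-DP if this holds whenever $S$ is $K$-bounded.

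In [JSW24] nodes also arrive explicitly. If all nodes arrive first, then $S$ and $S-v$ are within node distance 2 in their sense. Our lower bounds therefore hold in their model, up to constant factors in $\varepsilon$ and $\delta$.

**Definition 2.3 (Accuracy).** An edge counter has *error $\alpha$ on $D$-bounded streams* if, on each such stream, with probability at least $0.99$ every released estimate is within $\alpha$ of the current number of edges. A *continual* counter releases an estimate at every step. A *final* counter releases one only at step $T$.

**Definition 2.4 (Memory).** An algorithm *uses $s$ bits* if its state lies in $\{0,1\}^s$ and, at step $t$, its new state and output are drawn from a distribution determined by $t$, $S_t$ and the old state.

**Standard Tools.** By *group privacy*, if $g$ node deletions or insertions lead from one stream to another, the probabilities $p,p'$ of any output event on them satisfy
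$$p'\ge e^{-g\varepsilon}p-g\delta. \tag{1}$$
For a $K$-restricted algorithm, every stream along the way must be $K$-bounded.

Let $\mathrm{DLap}(b)$ be the distribution on the integers with mass proportional to $e^{-|i|/b}$.

**Lemma 2.5 (Tree mechanism [DNPR10, CSS11]).** *For every $\Delta\ge1$ there is an algorithm with $O(\log^2T)$ bits that reads multiples $w_1,\dots,w_T\in[0,1]$ of $1/T$. With probability $0.999$, it estimates all prefix sums within $O(\Delta\log^3T/\varepsilon)$. Its outputs on sequences at $\ell_1$ distance at most $\Delta$ are $(\varepsilon,0)$-indistinguishable.*

For the memory bound, use discrete Laplace noise on the grid of multiples of $1/T$, and clamp each noisy dyadic sum to $[0,T]$ before storing it.

**Lemma 2.6 (Sparse vector [DNRRV09, LSL17]).** *Fix $\theta$, and draw $\rho\sim\mathrm{DLap}(4/\varepsilon)$ and $\nu_t\sim\mathrm{DLap}(8/\varepsilon)$ independently. For integer sequences $q,q'$ with $\|q-q'\|_\infty\le1$, the first times at which $q_t+\nu_t\ge\theta+\rho$ and $q'_t+\nu_t\ge\theta+\rho$ are $(\varepsilon/2,0)$-indistinguishable.*

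## 3 From Restricted Privacy to Node Privacy in Small Memory

**Theorem 3.1 (Transformation in small memory).** *There is a constant $C$ with the following property. Let $\delta\in(0,1)$, $\lambda=\log(T/\delta)$ and $D\ge1$, and let $B$ be a power of two with $C\lambda/\varepsilon\le B\le T$. There are*
$$K=O\Big(\frac{\lambda^2}{\varepsilon}\big(D+\sqrt{TD/B}\big)\Big)\qquad\text{and}\qquad g=O(\lambda/\varepsilon)$$
*such that Algorithm 1, run with any $K$-restricted $(\frac{\varepsilon}{2g},\frac{\delta}{4g})$-node-DP base algorithm, satisfies the following.*

1. ***(Privacy.)*** *It is $(\varepsilon,\delta)$-node-DP.*
2. ***(Accuracy.)*** *On a $D$-bounded stream, with probability at least $1-\delta$ it runs the base algorithm on the unchanged stream and releases all of its outputs.*
3. ***(Memory.)*** *It uses $O(B\lambda\log T)$ bits beyond those of the base algorithm.*

For large constants $C_1,C_2$, set
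$$R=2\lceil C_1\lambda\rceil,\quad \ell=\lceil R/\varepsilon\rceil,\quad \gamma=C_2R\big(D+\sqrt{TD/B}\big),\quad K=2\ell\gamma,\quad g=64\ell,\quad\beta=\delta/100.$$
We take $C$ large enough that $B\ge2^{36}\ell$.

For each row $r\in[R]$, draw $h_r:[N]\to[B]$ and $\sigma_r:[N]\to\{\pm1\}$ from $16\ell$-wise independent families, with all draws independent. The *cell* $c=(r,b)$ contains the nodes $u$ with $h_r(u)=b$. Define
$$Z_c(t)=\sum_{u\in c}\sigma_r(u)\,d_u(t),\qquad M_c(t)=\max_{t'\le t}|Z_c(t')|.$$
A cell is *hot* at time $t$ if $M_c(t)>\ell\gamma$. A node is *blocked* if at least $R/8$ of its $R$ cells are hot. Both conditions persist once they hold. The test query is
$$q_t=\max\{j\in\{0,\dots,\ell\}:\text{ at least }jR\text{ cells have }M_c(t)>j\gamma\}.$$

> **Algorithm 1.** To *stop* means to output $\bot$ from now on.
>
> Draw the hash functions and $\rho\sim\mathrm{DLap}(4/\varepsilon)$. If $|\rho|\ge\ell/8$, stop. At each step $t$:
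>
> 1. Update $Z$, $M$ and $q_t$ using $S_t$.
> 2. Draw $\nu_t\sim\mathrm{DLap}(8/\varepsilon)$. If $q_t+\nu_t\ge\ell/2+\rho$, stop.
> 3. Let $\Pi(S)_t=S_t$ if $S_t$ is an edge with no blocked endpoint, and $\Pi(S)_t=\bot$ otherwise. Give $\Pi(S)_t$ to the base algorithm and release its output.

### 3.1 Properties of the Sketch

Fix $S$ and $S'=S-v$. Primes mark quantities computed from $S'$.

**Lemma 3.2 (Good hash functions).** *Each of the following holds with probability at least $1-\beta$.*

1. *For all $t$ and all cells $c$ not containing $v$, $|Z_c(t)-Z'_c(t)|\le\gamma$. If $S$ is $D$-bounded, then also $|Z_c(t)|\le\gamma$ for all $c$ and $t$.*
2. *In both streams, every node of degree greater than $K$ at time $t$ is blocked at time $t$.*
3. *Every set of $16\ell$ nodes occupies more than $15\ell R$ cells.*

*Proof of Lemma 3.2.* **Item (1).** Let $x\in\mathbb R^N$ satisfy $\|x\|_\infty\le D$ and $\|x\|_2^2\le2TD$, and let $X=\sum_{u\in c}\sigma_r(u)x_u$. Since $R\le16\ell$, the $R$th moment of $X$ is the same as under full independence. In that case $X$ is a sum of independent centered terms bounded by $D$, with total variance at most $2TD/B$. Bernstein's inequality gives
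$$(\mathbb E X^R)^{1/R}=O\big(\sqrt{RTD/B}+RD\big)\le\gamma/2,$$
so $\Pr[|X|>\gamma]\le2^{-R}$. Apply this to the indicator vector of the neighbors of $v$ at time $t$ and, if $S$ is $D$-bounded, to the degree vector at time $t$. Take a union bound over at most $2TRB$ events.

**Item (2).** Suppose $d_u(t)>K$, and let $Y$ be the value of $u$'s cell in row $r$ at time $t$. Given $h_r$, four-wise independence of the signs yields $\mathbb EY^2\ge d_u(t)^2$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $|Y|\ge d_u(t)/2>\ell\gamma$ with probability at least $3/16$. Rows are independent, so $u$ is unblocked with probability $e^{-\Omega(R)}$. Take a union bound over at most $2NT$ events.

**Item (3).** Fix the set and reveal its $16\ell R$ hash values one at a time. Each lands in an already occupied cell with probability at most $16\ell/B\le2^{-32}$. The probability of $\ell R$ or more such repeats is at most $2^{16\ell R}2^{-32\ell R}$. Summing over all sets gives at most $(N2^{-R})^{16\ell}\le\beta$. ∎

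**Lemma 3.3 (The test is insensitive and sound).** *Suppose all three items of Lemma 3.2 hold. Then $|q_t-q'_t|\le1$ for all $t$. Moreover, in either stream, if the query is below $\ell$ at time $t$, then fewer than $16\ell$ nodes are blocked at time $t$.*

*Proof of Lemma 3.3.* Suppose that $jR$ cells have $M_c(t)>j\gamma$ in one stream, with $j\ge1$. At most $R$ of them contain $v$. By item (1), the rest have $M_c(t)>(j-1)\gamma$ in the other stream. This proves the first claim.

Now suppose $16\ell$ nodes are blocked. They account for at least $2\ell R$ incidences with hot cells, and by item (3) fewer than $\ell R$ of these are repeats. So more than $\ell R$ cells are hot, and the query equals $\ell$. ∎

### 3.2 Accuracy and Privacy of Algorithm 1

*Proof of Theorem 3.1.* Call the noise *small* if $\rho,\nu_1,\dots,\nu_T$ all have absolute value below $\ell/8$. This fails with probability at most $2(T+1)e^{-R/64}\le\beta$.

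**Privacy.** We follow the online Propose-Test-Release argument of [JSW24]. Fix $S$, $S'=S-v$, and hash functions satisfying Lemma 3.2. Let $t^*$ be the first time at which $\max(q_t,q'_t)=\ell$, or $T+1$ if there is none. Let $Q,Q'$ be $\Pi(S),\Pi(S')$ with all terms from $t^*$ on replaced by $\bot$.

By item (2), only the first $K$ edges at a node can be passed on, so $Q$ and $Q'$ are $K$-bounded. Let $U$ consist of $v$ and all nodes blocked in either run before $t^*$. Lemma 3.3 gives $|U|\le32\ell$. The streams $Q$ and $Q'$ agree on all edges that avoid $U$. Deleting $U$ from both, one node at a time, therefore connects them by at most $g$ steps through $K$-bounded streams. By (1), the base algorithm's outputs on $Q$ and $Q'$ are $(\varepsilon/2,\delta/2)$-indistinguishable.

Let $\tau$ be the stopping time of the test in line 2, ignoring the initial check on $\rho$. By Lemmas 2.6 and 3.3, its distributions on $S$ and $S'$ are $(\varepsilon/2,0)$-indistinguishable. Consider the process that releases the base outputs before time $\min(\tau,t^*)$ and $\bot$ afterwards. By composition and post-processing, its outputs on $S$ and $S'$ are $(\varepsilon,\delta/2)$-indistinguishable.

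If $t^*\le T$, both queries are at least $\ell-1$ at time $t^*$, so small noise forces $\tau\le t^*$. This process thus coincides with Algorithm 1 whenever the noise is small. Accounting for large noise and bad hash functions, the additive term is at most $\delta/2+(1+e^\varepsilon)\beta+3\beta\le\delta$.

**Accuracy.** If $S$ is $D$-bounded and item (1) holds, then no cell is ever hot and every $q_t$ is 0. With small noise, the algorithm never stops.

**Memory.** The arrays $Z,M$ take $O(RB\log T)$ bits. The hash functions and $\rho$ take $O(R\ell\log T)$ bits, and $\ell\le B$. ∎

## 4 Optimal Memory for Approximate Privacy

### 4.1 Upper Bounds on Memory

**Theorem 4.1 (Edge counting in small memory).** *Fix constants $\varepsilon\in(0,1]$ and $\kappa>0$. There is a constant $C'$ such that, for $\alpha\ge C'D\log^6T$, each of the following achieves error $\alpha$ on $D$-bounded streams with $\widetilde O(1+TD/\alpha^2)$ bits:*

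1. *an $(\varepsilon,T^{-\kappa})$-node-DP continual counter;*
2. *an $(\varepsilon,0)$-node-DP final counter.*

*Proof of Theorem 4.1.* **Item (1).** Deleting a node from a $K$-bounded stream changes at most $K$ of the indicators $\mathbf 1[S_t\ne\bot]$. Use Lemma 2.5, with $\Delta=K$ and privacy parameter $\varepsilon/(2g)$, as the base algorithm in Theorem 3.1. The error is $O\big((D+\sqrt{TD/B})\log^6T\big)$. This is at most $\alpha$ for a suitable $B=\Theta(\log T+TD\log^{12}T/\alpha^2)$, and $B\le T$ when $C'$ is large.

**Item (2).** We use the folklore device of mixing with a uniform answer. Run item (1) with parameters $(\varepsilon/2,T^{-2})$. Round its last output into $\{0,\dots,T\}$, reading $\bot$ as 0. With probability $1/500$, replace the result by a uniform element of this set.

Every answer now has probability at least $1/(500(T+1))\ge 2T^{-2}/\varepsilon$. Its probabilities on neighboring streams therefore have ratio at most $e^{\varepsilon/2}+\varepsilon/2\le e^\varepsilon$. The total probability of an inaccurate answer remains below $0.01$. ∎

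### 4.2 Lower Bounds on Memory

**Theorem 4.2 (Memory for approximate privacy).** *Let $\delta\le\varepsilon/100$ and $D/\varepsilon\le\alpha\le T/12$. Every $(\varepsilon,\delta)$-node-DP final counter with error $\alpha$ on $D$-bounded streams uses*
$$\Omega\Big(\frac{TD}{\varepsilon\alpha^2}\Big)-O(\log T)$$
*bits. The same therefore holds for continual counters.*

**Lemma 4.3 (Multiparty disjointness [CKS03, Gro09]).** *Suppose $k\ge2$ players hold subsets of $[n]$. The sets are either pairwise disjoint, or all contain one common element and are otherwise pairwise disjoint. A randomized one-way protocol that decides which case holds, with error at most $1/10$, communicates $\Omega(n/k)$ bits in total.*

*Proof of Theorem 4.2.* Let $g=\lfloor1/\varepsilon\rfloor$, $k=\lfloor2\alpha/(gD)\rfloor+1$ and $n=\lfloor T/(gD)\rfloor-k$. Then $3\le k\le3\alpha/(gD)$ and $n\ge T/(2gD)$.

Assign $g$ nodes to each element of $[n]$. The players run the counter in turn. For each element of her set and each of its $g$ nodes, a player inserts $D$ edges from that node to new leaves, named by the current step. She then passes on the state and the step number. The total number $m$ of edges is at most $gD(n+k)\le T$. The last player knows $m$. She pads the stream with $\bot$ and answers "disjoint" if the output is within $\alpha$ of $m$.

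If the sets are disjoint, the stream is $D$-bounded and she is right with probability at least $0.99$. Otherwise, deleting the $g$ nodes of the common element leaves a $D$-bounded stream with $m-kgD<m-2\alpha$ edges. On that stream, the output is within $\alpha$ of $m$ with probability at most $0.01$. By (1), on the actual stream this probability is at most $e(0.01+g\delta)<0.06$.

If the counter uses $s$ bits, Lemma 4.3 gives $k(s+O(\log T))=\Omega(n/k)$. Finally, $n/k^2=\Omega(gTD/\alpha^2)$. ∎

## 5 Pure Privacy under Continual Observation

**Theorem 5.1 (Upper bound for pure privacy).** *For every integer $K$ with $\max(D,100)\le K\le T$, there is an $(\varepsilon,0)$-node-DP continual counter that uses $O((T/K)\log^2T)$ bits and has error $O(K\log^4T/\varepsilon)$ on $D$-bounded streams.*

**Theorem 5.2 (Lower bound for pure privacy).** *There is a constant $c>0$ with the following property. Let $(\ln T)/\varepsilon\le\alpha\le c\sqrt T$. Every $(\varepsilon,0)$-node-DP continual counter with error $\alpha$ on 1-bounded streams uses*
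$$\Omega\Big(\frac{T}{\varepsilon\,\alpha^{3/2}}\Big)$$
*bits. The same holds for $(\varepsilon,\delta)$-node-DP whenever $\delta\le e^{-T/\alpha}$.*

Theorem 5.1 shows that the task in Theorem 5.2 is feasible. With Theorem 4.1, at $D=1$ and $\alpha=c\sqrt T$, these give the separation stated in Section 1.1.

### 5.1 Proof of the Upper Bound

We use a fractional variant of the greedy rule of [DLL16], with a cap on the *product* of the endpoints' counters. The counters leak over time, as in lossy counting [MM02], so few need to be stored.

> **Algorithm 2.** Every node has a counter $a_u$, initially $K$. Only counters above $K$ are stored. At each step $t$:
>
> 1. If $S_t=\bot$, set $w_t=0$. If $S_t=\{u,v\}$:
>    - Let $w_t$ be $5-a_ua_v/K^2$, clipped to $[0,1]$.
>    - Let $\xi_t$ be the largest $\xi\in[0,1]$ with $(a_u+\xi)(a_v+\xi)\le9K^2$, or 0 if there is none.
>    - Add $\xi_t$, rounded down to a multiple of $1/T$, to $a_u$ and $a_v$.
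> 2. Replace every counter $a$ by $\max(K,\,a-K/T)$.
> 3. Give $w_t$, rounded down to a multiple of $1/T$, to the tree mechanism.

Counters stay in $[K,9K]$ and leak at most $K$ in total. Each node therefore receives total increment at most $9K$. Also, $w_t>0$ implies $\xi_t=1$, because $5(1+1/K)^2<9$.

**Lemma 5.3 (Stability of the weights).** *The weights on $S$ and $S-v^*$ satisfy $\sum_t|w_t-w'_t|=O(K\log T)$.*

*Proof of Lemma 5.3.* Edges at $v^*$ contribute at most $9K$, so it remains to consider the edges common to both streams. Write $a$ for the counters on $S-v^*$ and $b$ for those on $S$. Let $\eta=1/\ln T$ and $p=1+\eta$, and define
$$F(a,b)=\frac{|b-a|^p}{(a+b)^\eta},\qquad\Phi=\sum_{u\ne v^*}F(a_u,b_u).$$
With $\tau=(b-a)/(a+b)$, the partial derivatives are
$$\partial_bF=p\,\mathrm{sgn}(\tau)|\tau|^\eta-\eta|\tau|^p,\qquad\partial_aF=-p\,\mathrm{sgn}(\tau)|\tau|^\eta-\eta|\tau|^p. \tag{2}$$
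Both have absolute value at most 3. We track how $\Phi$ changes.

**Edges at $v^*$, and rounding.** Edges at $v^*$ raise $\Phi$ by at most $27K$ in total. On common edges, we view the increment as added exactly and then rounded. Rounding raises $\Phi$ by at most $12/T$ per step.

**A common edge $\{u,v\}$.** Let the increments be $\xi$ for $a$ and $\xi'$ for $b$. By symmetry assume $\xi\le\xi'$. Raise the four counters at unit speed, stopping $a_u,a_v$ at time $\xi$ and $b_u,b_v$ at time $\xi'$.

While all four move, (2) shows that $\Phi$ has derivative $-2\eta(|\tau_u|^p+|\tau_v|^p)$. While only $b_u,b_v$ move, we have $b_ub_v\le9K^2\le a_ua_v$. Then $b_u/a_u\le a_v/b_v$, which means $\tau_u\le-\tau_v$. So the derivative is at most $-\eta(|\tau_u|^p+|\tau_v|^p)$ in this stage as well.

Suppose $w_t\ne w'_t$, and let $\Delta=\max(|a_u-b_u|,|a_v-b_v|)$ before the step. The two products differ by at most $18K\Delta$, so $|w_t-w'_t|\le18\Delta/K$. One product is below $5K^2$, so $\xi'=1$. There are two cases.

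- If $\xi=1$, the counter differences stay fixed during the move.
- If $\xi<1$, the other product exceeds $9K^2/(1+1/K)^2>8K^2$. Then $\Delta\ge K/6\ge2$, and each difference changes by at most $1\le\Delta/2$.

In both cases, throughout the move,
$$\max(|\tau_u|,|\tau_v|)\ge\frac{\Delta}{36K}\ge\frac{|w_t-w'_t|}{648}.$$
Hence every common edge lowers $\Phi$ by at least $\eta(|w_t-w'_t|/648)^p$.

**Leaking.** Lower the counters at unit speed for time $K/T$. While $a_u$ and $b_u$ both move, $F$ grows at rate $2\eta F/(a_u+b_u)\le F/K$. While only the larger moves, $F$ decreases by (2). So one leak multiplies $\Phi$ by at most $e^{1/T}$.

Since $\Phi$ starts at 0 and stays nonnegative, the decreases on common edges total at most $e(27K+12)$. Thus $\sum|w_t-w'_t|^p=O(K/\eta)$ over common edges. By Hölder's inequality,
$$\sum|w_t-w'_t|\le T^{\eta/p}\cdot O(K/\eta)^{1/p}=O(K\log T).\qquad∎$$

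*Proof of Theorem 5.1.* Calibrate the tree mechanism to the bound of Lemma 5.3, plus 1 for rounding the weights. This gives privacy. On a $D$-bounded stream, counters never exceed $2K$, so every edge has weight 1. The error bound then follows from Lemma 2.5.

For memory, suppose $a_u>K$ at the end of a step, and $a_u$ last ended a step at $K$ exactly $n$ steps earlier. Then $u$ appears in more than $nK/T$ of the last $n$ terms. At most $4T/K$ nodes can do this with $n\in[2^i,2^{i+1})$, for each $i$. So $O((T/K)\log T)$ counters are stored, each with a name and a value of $O(\log T)$ bits. ∎

### 5.2 Proof of the Lower Bound

Set
$$k=\lceil64\alpha\rceil,\qquad P=\lfloor T/k\rfloor,\qquad\ell=\lfloor P/(4\varepsilon)\rfloor.$$
For small enough $c$, the hypotheses of Theorem 5.2 give $P\ge\sqrt T$, $\;10\sqrt T\le\ell\le T$ and $k\le\ell/4$.

**The Hard Streams.** Take disjoint sets of nodes $V_1,\dots,V_\ell$, each of size $T^3$. Choose a uniform *hub* $x_i\in V_i$ for each $i$. Given $x$ and a bit $b$, generate a *block of type $b$* as follows.

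1. Choose a uniform *decoy* $y_i\in V_i$ for each $i$.
2. Choose a uniform sequence $\mu$ of $k$ disjoint pairs from $[\ell]$.
3. For each pair $\{i,i'\}$ of $\mu$, choose an edge by a fair coin:
   - if $b=0$, either $\{x_i,y_{i'}\}$ or $\{y_i,x_{i'}\}$;
   - if $b=1$, either $\{x_i,x_{i'}\}$ or $\{y_i,y_{i'}\}$.

The stream has $P$ phases of $k$ steps, followed by $\bot$'s. Phase $j$ draws a uniform bit $b_j$ and a fresh block of type $b_j$, always with the same hubs. Let $F_j$ be the set of pairs drawn in earlier phases. Phase $j$ presents its block, with $\bot$ in place of each edge whose pair lies in $F_j$. No edge can then repeat.

**Distinguishing the Two Types.** A *test* is any function $\varphi$ from blocks to $[0,1]$. Its advantage on hubs $x$ is
$$\mathrm{adv}_\varphi(x)=\mathbb E[\varphi\mid x,\,b=1]-\mathbb E[\varphi\mid x,\,b=0].$$
We show that a fixed test works for only an exponentially small fraction of hub sets. For $\theta\in\{0,1\}^\ell$, let $\mu\theta\in\{0,1\}^k$ list the parities $\theta_i\oplus\theta_{i'}$ over the pairs of $\mu$.

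**Lemma 5.4 (Hidden matching [GKKRW08, Theorem 1]).** *There is a constant $\gamma_0>0$ with the following property. Let $k\le\ell/4$, $\zeta>0$ and $1\le r\le\gamma_0\zeta\ell/\sqrt k$. Let $\theta$ be uniform on a set $A\subseteq\{0,1\}^\ell$ with $|A|\ge2^{\ell-r}$, and let $p_\mu$ be the distribution of $\mu\theta$. Then $\mathbb E_\mu\|p_\mu-\mathrm{Unif}\|_1\le\zeta$.*

From now on let $r=\gamma_0\ell/(10\sqrt k)$. Then $r=\Theta(T/(\varepsilon\alpha^{3/2}))=\Omega(T^{1/4})$.

**Lemma 5.5 (A test rarely fits the hubs).** *For every test $\varphi$,*
$$\Pr_x[\mathrm{adv}_\varphi(x)>1/5]\le10\cdot2^{-r}.$$

*Proof of Lemma 5.5.* Let $\mathrm{adv}_\varphi(x,y)$ be the advantage when the decoys are also fixed. It is at most 1, and its mean over $y$ is $\mathrm{adv}_\varphi(x)$. So if $\mathrm{adv}_\varphi(x)>1/5$, then $\mathrm{adv}_\varphi(x,y)>1/10$ for at least a tenth of all $y$. It therefore suffices to prove
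$$\Pr_{x,y}[\mathrm{adv}_\varphi(x,y)>1/10]\le2^{-r}. \tag{3}$$

Generate $(x,y)$ as follows. Draw independent uniform nodes $u_i^0,u_i^1\in V_i$ and a uniform $\theta\in\{0,1\}^\ell$. Put $x_i=u_i^{\theta_i}$ and $y_i=u_i^{1-\theta_i}$. Fix all the nodes $u_i^0,u_i^1$, and let $A$ be the set of $\theta$ for which the advantage exceeds $1/10$.

In a block of type $b$, the edge for the pair $\{i,i'\}$ is $\{u_i^{\sigma},u_{i'}^{\sigma'}\}$. Here $\sigma$ is a fresh uniform bit and
$$\sigma\oplus\sigma'=\theta_i\oplus\theta_{i'}\oplus b\oplus1.$$
Hence there is a function $\psi$ with values in $[0,1]$, not depending on $\theta$, such that
$$\mathrm{adv}_\varphi(x,y)=\mathbb E_\mu\big[\psi(\mu,\mu\theta)-\psi(\mu,\mu\theta\oplus1^k)\big].$$

Suppose $|A|\ge2^{\ell-r}$, and average this identity over $\theta\in A$. Let $\bar p_\mu$ be $p_\mu$ with all bits complemented. Complementing preserves the uniform distribution, so
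$$\tfrac1{10}<\mathbb E_\mu\,\tfrac12\|p_\mu-\bar p_\mu\|_1\le\mathbb E_\mu\|p_\mu-\mathrm{Unif}\|_1.$$
This contradicts Lemma 5.4 with $\zeta=1/10$. Thus $|A|<2^{\ell-r}$ for every choice of the fixed nodes, which proves (3). ∎

*Proof of Theorem 5.2.* Suppose the counter uses $s\le r/2$ bits. Let $m_j$ be the number of decoy–decoy edges presented in the first $j$ phases. Define a guess $\hat b_j$ that equals 1 if the output at the end of phase $j$ exceeds $m_{j-1}+\alpha$, and 0 otherwise.

For a phase $j$, a set $F$ of pairs, a state $\omega\in\{0,1\}^s$ and an integer $0\le m\le T$, define a test $\varphi_{j,F,\omega,m}$ as follows. Start the algorithm in state $\omega$ at the beginning of phase $j$. Feed it the given block, with the edges whose pairs lie in $F$ replaced by $\bot$. The value of the test is the probability that the last output exceeds $m+\alpha$.

Call phase $j$ *hard* if $\varphi_{j,F_j,\omega,m}$ has advantage at most $1/5$ on $x$ for every $\omega$ and $m$. This event depends only on $x$ and $F_j$, which are independent. By Lemma 5.5 and a union bound, some phase fails to be hard with probability at most
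$$P\cdot2^s(T+1)\cdot10\cdot2^{-r}\le\tfrac1{10}.$$

Let $W$ be the event that every phase is hard and every guess is correct. We bound $\Pr[W]$ from both sides.

**Small memory makes $W$ unlikely.** Condition on the hubs and on everything that happens before phase $j$, including the algorithm's coins. This fixes its state, $m_{j-1}$, $F_j$, and whether phase $j$ is hard. The bit $b_j$ and the block's randomness remain fresh. If the phase is hard, then $\hat b_j=b_j$ with conditional probability at most $\frac12+\frac12\cdot\frac15=\frac35$. By induction on the phases,
$$\Pr[W]\le(3/5)^P. \tag{4}$$

**Privacy makes $W$ more likely than this.** Call an outcome of the stream's construction *typical* if:

- (a) every phase is hard;
- (b) the decoys at indices covered by each phase's pairs, at most $2T$ in all, are distinct from one another and from the hubs;
- (c) $m_j-m_{j-1}>2\alpha$ whenever $b_j=1$.

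None of these conditions involves the algorithm's coins. Condition (b) fails with probability at most $(2T)^2/T^3=4/T$.

For (c), reveal the pairs of a phase of type 1 one at a time. At least $\ell/2\ge5\sqrt T$ indices are always unused in that phase. So each pair is uniform among at least $2T$ possibilities, of which at most $T$ lie in $F_j$. Each step therefore presents a decoy–decoy edge with conditional probability at least $1/4$. By a Chernoff bound, the phase has at most $k/8$ such edges with probability at most $e^{-k/32}\le T^{-2}$. Since $k/8>2\alpha$, condition (c) fails with probability at most $1/T$. The outcome is thus typical with probability at least $4/5$.

Fix a typical outcome, with stream $S$. Let $H$ be obtained from $S$ by deleting the $\ell$ hubs. By (b), $H$ is 1-bounded and has exactly $m_j$ edges after phase $j$. Let $E$ be the set of output sequences that are within $\alpha$ of $m_j$ at the end of every phase $j$. By accuracy, $E$ has probability at least $0.99$ on $H$. By (1), its probability on $S$ is at least
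$$0.99\,e^{-\varepsilon\ell}-\ell\delta\;\ge\;0.99\,e^{-P/4}-Te^{-64P}\;\ge\;\tfrac58\,e^{-P/4}.$$

On $E$ every guess is correct. If $b_j=0$, then $m_j=m_{j-1}$, so the output is at most $m_{j-1}+\alpha$. If $b_j=1$, then by (c) the output is at least $m_j-\alpha>m_{j-1}+\alpha$. Averaging over typical outcomes gives
$$\Pr[W]\ge\tfrac12\,e^{-P/4}. \tag{5}$$

Since $e^{-1/4}>3/4$ and $P\ge4$, the bounds (4) and (5) contradict each other. Therefore $s>r/2=\Omega(T/(\varepsilon\alpha^{3/2}))$. ∎
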